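\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MBC}{\mathcal{MBC}}
\newcommand{\SLB}{\mathsf{SLID^{B}_{CB}}}
\newcommand{\SLC}{\mathsf{SLID^{S}_{LC}}}
\newcommand{\emp}{\mathtt{emp}}
\newcommand{\nil}{\mathtt{nil}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\bag}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{Separation Logic with Comparison-Based Inductive Predicates and Multiset Data Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Separation Logic with Multiset Data Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study separation logic with user-defined predicates that expose the multiset of keys of a data structure. The recursion is arbitrary, but the predicates must be \emph{comparison-based}: they constrain keys only by comparisons, count each key once, keep the keys of different multisets apart, and compare keys strictly only where duplicates are excluded. Lists, sorted lists, heaps, search trees and treaps are examples. Multisets may be shared between structures and constrained by multiset algebra, cardinalities and weak monadic second-order logic over the integers. We prove that satisfiability is decidable, and NP-complete for fixed predicates and basic quantifier-free constraints. Entailment is decidable for consequents that obey standard shape conditions, take their data from the state, access existential multisets through interval counts, and have boundedly many essentially different parses. In particular, entailment is decidable for the set logic of Gao, Chen and Wu, a problem they left open, when each set parameter has one set equation and fields store minima, maxima or constants. Each of the three restrictions on keys is needed for decidability.
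\end{abstract}

\section{Introduction}

Separation logic~\cite{Rey02} with inductive definitions (SLID) is a standard language for specifying linked data structures. A proof of functional correctness needs more than their shape. It has to say how the keys are ordered and which keys are present. A sorting routine must return the multiset of values it was given, and an index must hold the keys of the list it indexes. Such properties are written by giving each predicate a parameter for its \emph{content}.

Without data, satisfiability is decidable for arbitrary inductive definitions~\cite{BFNG14}, and entailment for a large class of them~\cite{IRS13}. With contents, tools for user-defined predicates rely on incomplete proof search. Gao, Chen and Wu~\cite{GCW19} gave a satisfiability procedure for a logic $\SLC$ whose predicates have a single linear inductive rule, which adds or removes extremal elements of sets. This format describes sorted linear structures, with neither branching nor multiplicities. They left entailment open.

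The obstacle to general recursion is the sharing of contents. In a formula $P(E;M)\ast Q(F;M)$, two derivation trees are tied together by a bijection between their keys. The combined structure has unbounded treewidth, and simple predicates use the bijection to intersect two context-free languages. We identify a natural class of predicates for which the bijection can be forgotten.

\smallskip
\noindent\emph{Main contributions.}
We define $\SLB$, separation logic with \emph{comparison-based} predicates and multiset (bag) constraints. Its rules may be disjunctive, branching and mutually recursive. They constrain keys only by comparisons, subject to three decidable conditions \textbf{C1}--\textbf{C3}. Arithmetic on keys and cardinalities is available outside the rules.

The \emph{first} result removes the recursion from the data. Cut $\Z$ into regions at the integer variables and constants of a formula. Apart from the absence of duplicates where this is required, the possible contents of a comparison-based structure are described by a computable Presburger condition on the number of keys in each region. This stays true under any monadic second-order (MSO) condition on the derivation (Theorem~\ref{thm:sum}). Hence satisfiability is decidable. It is NP-complete for any fixed library of predicates with basic quantifier-free constraints (Theorem~\ref{thm:sat}).

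The \emph{second} result is that entailment from an $\SLB$ formula is decidable for consequents satisfying conditions \textbf{D1}--\textbf{D5} (Theorem~\ref{thm:ent}). Both sides may share contents between structures. The two main conditions are that existential bags are accessed through interval counts, and that a state has boundedly many parses with different data obligations. As a consequence, entailment in $\SLC$ is decidable under two conventions on set equations and stored terms, which all example predicates of~\cite{GCW19} follow (Corollary~\ref{cor:lc}).

The \emph{third} result shows that these restrictions are needed. Removing any one of \textbf{C1}--\textbf{C3} makes satisfiability undecidable, and removing either main condition on consequents makes entailment undecidable (Theorem~\ref{thm:und}).

\smallskip
\noindent\emph{Related work.}
For SLID with set or multiset contents, the methods of~\cite{CDNQ12,MQS12,ESW15} are sound but incomplete. The decision procedures of~\cite{GCW16,XCW17,LTSC17} handle integer parameters and no contents. With order constraints alone, entailment is already undecidable for the rules of~\cite{IRS13}, as shown in~\cite{EP22}. We take the MSO encoding of parses from~\cite{IRS13} and the idea for handling dangling pointers from~\cite{EIP21}.

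Outside SLID, there are decidable logics for trees with order and content~\cite{PWZ14}, for abstractions of algebraic data types~\cite{SDK10}, and for MSO shapes with data constraints~\cite{MPQ11}. The tree logic of~\cite{QW19} expresses height balance, which our antecedents do not cover. We know of no earlier procedure that combines arbitrary inductive shapes, order and shared contents.

Among logics for collections, the closest idea is that of Wies, Piskac and Kuncak~\cite{WPK09}, who reduce theories sharing unordered sets, MSO on trees among them, to cardinality constraints. Cutting ordered sets into intervals is used in~\cite{KPS10}. The decidability of our data logic combines known techniques for MSO with cardinalities~\cite{KR03} and for multisets~\cite{PK08}. Finally, a content is a Parikh image over an infinite alphabet. Such images need not be semilinear even for one-register automata~\cite{HJLP21}; see also~\cite{Dan26}. Theorem~\ref{thm:sum} is a positive result of this kind for ordered data.

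\section{Logics for multisets}\label{sec:data}

A \emph{bag} is a function $M:\Z\to\N$ with finite support $\supp(M)$. A \emph{set} is a bag with values in $\{0,1\}$. We write $M(R)=\sum_{v\in R}M(v)$ for $R\subseteq\Z$, and $|M|=M(\Z)$. The sum of bags is $\uplus$, and $\bag{t_1,\dots,t_r}$ is the bag with the listed entries.

A \emph{level set} is an expression $\{v\mid\psi(M_1(v),\dots,M_k(v))\}$, where the $M_i$ are bag variables and $\psi$ is a Presburger formula that is false at $(0,\dots,0)$. A \emph{monadic condition} is a formula of weak MSO over $(\Z,<)$ that may use integer constants, free integer variables, and level sets as set parameters.

\begin{definition}[Monadic bag constraints]
The formulae of $\MBC$ are
\[
\Delta::=\theta\mid\chi(e,\dots,e)\mid\Delta\wedge\Delta\mid\neg\Delta,
\qquad e::=x\mid M(\{v\mid\theta\}),
\]
where $\theta$ is a monadic condition and $\chi$ is a Presburger-definable relation. A term $M(\{v\mid\theta\})$ is called a \emph{count}.
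\end{definition}

A \emph{bag term} $b$ is built from bag variables, $\emptyset$ and singletons $\bag{x}$ by $\uplus$, $\cap$, $\setminus$ and $\supp$. A \emph{basic} constraint is a Boolean combination of atoms $b=b'$, $x=\min(b)$, $x=\max(b)$, and linear inequalities over integer variables and cardinalities $|b|$. Once subterms are named by fresh variables, basic constraints are $\MBC$ formulae, and so are the set constraints of~\cite{GCW19}. The next proposition is proved in Section~\ref{sec:mbc}.

\begin{proposition}\label{prop:mbc}
Satisfiability of $\MBC$ is decidable.
\end{proposition}

We use three classical facts, all effective. An MSO-definable set of finite labelled trees is regular~\cite{TW68}. The vectors of label counts of a regular set of words or trees form a semilinear set~\cite{Par66}. The semilinear sets are the Presburger-definable ones~\cite{GS66}.

\section{Comparison-based SLID with multiset data constraints}

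There are location variables $E,F,X,\dots$, integer variables and bag variables. An \emph{integer term} is a variable or a constant. A \emph{state} $(s,h)$ consists of an assignment $s$ and a heap $h$. The heap maps finitely many \emph{addresses}, taken from an infinite set of locations, to \emph{cells} with location fields and data fields. We use the precise semantics of $\emp$, $\mapsto$ and $\ast$, and the least fixed point semantics of predicates. We treat $\nil$ as a free variable passed silently to every predicate.

Predicates are defined by finitely many rules of the form
\begin{align*}
P(\vec E;\vec x;\vec M)::={}&\exists\vec X\,\vec y\,\vec N_1\dots\vec N_m.\
\Pi\wedge\varphi\wedge\bigwedge_{j=1}^{k}M_j=\bag{\vec t_j}\uplus N_{1,j}\uplus\dots\uplus N_{m,j}\\
&\wedge\ \sigma\ast P_1(\vec U_1;\vec u_1;\vec N_1)\ast\dots\ast P_m(\vec U_m;\vec u_m;\vec N_m).
\end{align*}
Here $m,k\ge0$, the $\vec t_j$ and $\vec u_i$ are tuples of integer terms, and $\sigma$ is $\emp$ or a points-to atom. The formula $\Pi$ is a conjunction of equalities and disequalities of location variables. The formula $\varphi$ is a conjunction of \emph{comparisons} $t\bowtie t'$ with ${\bowtie}\in\{=,\le,<,\ne\}$. Unless $\bowtie$ is $=$, either side may also be some $N_{i,j}$, and the comparison must then hold for all its elements. Some positions $j$ may be declared \emph{set parameters}, in the same way for all predicates of a rule. The rule then also requires $M_j$ to be a set.

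\smallskip
\noindent\emph{Derivations.}
A \emph{derivation} of $P$ is a finite tree of rule applications that starts with a rule for $P$ and has one child for each call. A \emph{slot} is a node together with a location variable or integer term of its rule. Slots are \emph{linked} if they are related by the equivalence generated by parameter passing and by the equalities in $\Pi$ and $\varphi$. A \emph{$j$-item} is an entry of $\vec t_j$ at some node, so every item has a slot. The \emph{comparisons of the derivation} are those of its nodes, with $N_{i,j}$ replaced by the slot of each $j$-item in the $i$-th subtree.

A \emph{solution} gives values to the slots so that constants denote themselves, linked slots agree, all disequalities and comparisons hold, different points-to atoms have different addresses, and the items of each set parameter have different values. It determines a heap and, for each $j$, the bag of values of the $j$-items. By the least fixed point semantics, the models of $P$ are exactly the states obtained in this way.

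Consider the directed graph on the integer slots with edges in both directions between linked slots, and an edge from $u$ to $v$ for each comparison $u\le v$ or $u<v$. Its strongly connected components are the \emph{keys}. In a solution, all slots of a key have the same value. A key is \emph{external} if it contains a parameter of the root or a constant, and \emph{internal} otherwise.

\begin{definition}
$P$ is \emph{comparison-based} if all its derivations satisfy the following.
\begin{description}
\item[C1] For every internal key, exactly one item has its slot in the key. If this is a $j$-item, we speak of a \emph{$j$-key}.
\item[C2] If an internal $j$-key is compared with an internal $j'$-key, then $j=j'$.
\item[C3] If two distinct internal $j$-keys are compared by $<$ or $\ne$, then $M_j$ is a set parameter.
\end{description}
\end{definition}

Comparisons with external keys are unrestricted. Since MSO defines transitive closures, \textbf{C1}--\textbf{C3} are MSO properties of derivations, and it is decidable whether $P$ is comparison-based.

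An $\SLB$ \emph{formula} has the form $\Pi\wedge\Delta\wedge\Sigma$, where $\Delta\in\MBC$ and $\Sigma$ is a separating conjunction of points-to atoms and atoms of comparison-based predicates. A bag variable may occur in any number of atoms. We regard a points-to atom as the atom of a predicate with one rule. A derivation of $\Pi\wedge\Sigma$ has an extra root, which carries the variables and $\Pi$ and has the derivations of the atoms as subtrees. Keys are still taken within each atom. A \emph{family} $f$ is an atom of $\Sigma$ together with one of its bag positions. We write $M_f$ for the variable in that position, and speak of $f$-items and $f$-keys.

\begin{example}\label{ex:ds}
The following predicates are comparison-based. Field names and existential quantifiers are omitted, and $M=\emptyset$ in every base rule.
\begin{center}\small
\begin{tabular}{|l|}
\hline
List segments, with $M=\bag{y}\uplus N$:\\
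$\pr{lseg}(E,F;M)::=E=F\wedge\emp\ \mid\ E\mapsto(X,y)\ast\pr{lseg}(X,F;N)$.\\
Adding $y\le N$ gives sorted segments with duplicates.\\
\hline
Trees, with $M=\bag{y}\uplus N_1\uplus N_2$ and $E\ne\nil$ in the inductive rule:\\
$\pr{tree}(E;M)::=E=\nil\wedge\emp\ \mid\ E\mapsto(X,Y,y)\ast\pr{tree}(X;N_1)\ast\pr{tree}(Y;N_2)$.\\
Adding $y\le N_1\wedge y\le N_2$ gives heaps with duplicates.\\
Adding $N_1<y<N_2$, with $M$ a set parameter, gives search trees $\pr{bst}$.\\
Doing both, with two data fields and two bags, gives treaps.\\
\hline
Search trees with a hole on the search path of $p$, with the constraints of $\pr{bst}$:\\
$\pr{hole}(E,F;p;M)::=E=F\wedge\emp$\\
\qquad$\mid\ p<y\wedge E\mapsto(X,Y,y)\ast\pr{hole}(X,F;p;N_1)\ast\pr{bst}(Y;N_2)$\\
\qquad$\mid\ y<p\wedge E\mapsto(X,Y,y)\ast\pr{bst}(X;N_1)\ast\pr{hole}(Y,F;p;N_2)$.\\
\hline
\end{tabular}
\end{center}
The size of each structure is $|M|$, and its set of values is $\supp(M)$. For instance, $S=\supp(M)\wedge\pr{bst}(E;S)\ast\pr{lseg}(F,\nil;M)$ describes a list with an index.
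\end{example}

\section{Satisfiability of $\SLB$}\label{sec:sat}

Fix the part $\Pi\wedge\Sigma$ of an $\SLB$ formula and a finite set $V$ of location variables containing its own. Fix also a finite set of \emph{markers}. These are integer variables and constants, including those of $\Sigma$ and the constants of the rules. The root of a derivation gets a slot for every member of $V$ and every marker.

A solution is \emph{canonical} if any two location slots with the same value are linked or have the value of a variable in $V$.

\begin{lemma}\label{lem:can}
For every solution there is a canonical solution with the same assignment $s$, addresses and integer values, and a map $g$ on locations that sends the new slot values to the old ones, fixes the addresses, and satisfies $g^{-1}(s(X))=\{s(X)\}$ for all $X\in V$.
\end{lemma}
\begin{proof}
Consider the classes of linked location slots that contain no address slot of a points-to atom and whose value is not in $s(V)$. Give each its own new location. Let $g$ send the new locations to the old values and fix all others. Slots with different values keep different values, so this is a solution. It is canonical because different points-to atoms have different addresses.\qed
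\end{proof}

An \emph{order type} $o$ is a total preorder on the markers. Values of type $o$ cut $\Z$ into linearly ordered \emph{regions}: one \emph{point} for each class of $o$, and the possibly empty \emph{gaps} before, between and after the points. Each region $R$ is defined by a monadic condition, so $M(R)$ is a count.

A \emph{layout} is a derivation of $\Pi\wedge\Sigma$ in which every integer slot is labelled with a region and every location slot with a subset of $V$. The \emph{layout of a solution} records the region containing each integer value, and the variables of $V$ equal to each location value. For fixed $o$, layouts are trees over a finite alphabet. We let MSO formulae on layouts quantify over pairs of a node and a name from a fixed finite set, and over sets of such pairs. This only abbreviates tuples of ordinary variables. Slots and items are such pairs.

The following theorem, proved in Section~\ref{sec:sum}, takes the place of the transitive closure computation of~\cite{GCW19}.

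\begin{theorem}[Summaries]\label{thm:sum}
Given $\Pi\wedge\Sigma$ with comparison-based predicates, an order type $o$ and an MSO formula $\mu(Y_1,\dots,Y_p)$ on layouts, one can compute a Presburger formula $\Psi$ with the following property. For all marker values of type $o$, all values of the $M_f$ and all $\vec n\in\N^p$, these are equivalent.
\begin{enumerate}
\item[(a)] Some canonical solution has these marker values and bags, and its layout satisfies $\mu(\vec Y)$ for some sets with $|Y_i|=n_i$.
\item[(b)] $\Psi\big((M_f(R))_{f,R},\vec n\big)$ holds, and $M_f$ is a set for every set parameter $f$.
\end{enumerate}
\end{theorem}

Let $\mathsf{Sum}_{o,\mu}$ be the $\MBC$ formula stating that the markers have type $o$ and that (b) holds.

\begin{theorem}\label{thm:sat}
Satisfiability of $\SLB$ is decidable. For every fixed finite set of comparison-based predicates, it is NP-complete for formulae whose data constraint is basic.
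\end{theorem}
\begin{proof}
By Lemma~\ref{lem:can} and Theorem~\ref{thm:sum}, $\Pi\wedge\Delta\wedge\Sigma$ is satisfiable if and only if $\Delta\wedge\bigvee_o\mathsf{Sum}_{o,\mathtt{true}}$ is. Proposition~\ref{prop:mbc} decides the latter. The second statement is proved in Appendix~\ref{app:np}.\qed
\end{proof}

\section{Entailment of $\SLB$}\label{sec:ent}

We consider entailments $\phi\models\psi_1\vee\dots\vee\psi_d$, where $\phi$ is an $\SLB$ formula and
\[
\psi_i=\exists\vec X\,\vec z\,\vec T.\ \Pi_i\wedge(\forall\vec y\,\vec N.\ \Delta_i)\wedge\Sigma_i,
\qquad\Delta_i\in\MBC.
\]
Here $\vec z,\vec y$ are integer variables and $\vec T,\vec N$ are bag variables. The predicates of $\Sigma_i$ need not be comparison-based, and their rules may contain arbitrary Presburger formulae on integer variables as further conjuncts. A derivation of $\psi_i$ is one of $\Pi_i\wedge\Sigma_i$, with root slots for $\vec X$, $\vec z$ and the free variables. We require the following.

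\begin{description}
\item[D1] Each rule used by $\Sigma_i$ either has no points-to atom and no call, or has a points-to atom whose address is the first parameter and whose fields contain the first argument of every call.
\item[D2] The bag arguments of $\Sigma_i$ are the variables $\vec T$, each used once. In $\Delta_i$ they occur only in \emph{interval counts} $T([u,u'])$, where $u,u'$ are integer variables or $\pm\infty$.
\item[D3] In every derivation of $\psi_i$, each integer slot is linked to a free variable, a constant, or a slot stored in a data field.
\item[D4] Either $\phi$ is \emph{established}, that is, in its derivations every location slot is linked to a free variable or an address slot; or in all derivations of the $\psi_i$ every location disequality has a side linked to a free variable.
\end{description}

Condition \textbf{D2} allows $T=M$, written $\forall y.\,T([y,y])=M([y,y])$, so atoms with free bag arguments are covered. It also allows $T=T'$, $T\uplus T'=M$, $\supp(T)=S$, elementwise comparisons, and arithmetic on $|T|$. It excludes $T\ne T'$. For a set parameter $T$ we add $\forall y.\,T([y,y])\le1$ to the data constraint and forget the declaration.

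\smallskip
\noindent\emph{Parses.}
Fix a state $(s,h)$. A \emph{matching} of $\psi_i$ is a derivation of $\psi_i$ with a bijection between its points-to atoms and the cells of $h$. Each atom must have the same fields as its cell. The location slots must admit values that respect links and disequalities, agree with $s$, and give the addresses and location fields of the cells. Nothing is yet required of the data.

A node with a points-to atom is \emph{attached} to its cell, and the root to itself. By \textbf{D1} every other node is a leaf, and we attach it where its parent is attached. So each cell, and the root, has boundedly many slots and items attached.

An \emph{anchor} is a data field of a cell, a free integer variable or a constant. It has a value in the state. The anchors of an integer slot are the free variables and constants linked to it and the fields in which slots linked to it are stored. By \textbf{D3} there is at least one. The \emph{obligations} of a matching are
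\begin{itemize}
\item the equalities between anchors of a common slot, and
\item the formulae obtained from a comparison or Presburger conjunct of the derivation by replacing each slot with one of its anchors.
\end{itemize}
Each obligation is $\chi(a_1,\dots,a_r)$ for anchors $a_q$ and one of finitely many relations $\chi$.

A \emph{parse} is a matching in which all obligations that are comparisons with a free variable or constant on one side are true. Two parses of the same $\psi_i$ are \emph{similar} if they have the same obligations, the same anchors for each variable of $\vec z$, and, for each $T$, the same list of $T$-items attached to each cell and to the root. Here an item is identified with its set of anchors. The last requirement is this.

\begin{description}
\item[D5] For some $K$, no state has more than $K$ pairwise dissimilar parses.
\end{description}

Condition \textbf{D5} is a promise, and $K$ is not part of the input. It holds when there are no data, since all parses of a disjunct are then similar. The conditions therefore include the progressing, connected and established rules of~\cite{IRS13}. It also holds for consequents built from Example~\ref{ex:ds} with free location and integer arguments. Indeed, a tree has at most one parse. The path followed by $\pr{lseg}$ or $\pr{hole}$ is determined by the pointers and the comparisons with $p$, and it can stop only at its first or second arrival at $F$.

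\begin{theorem}\label{thm:ent}
Entailment is decidable for $\SLB$ antecedents and consequents satisfying \textbf{\upshape D1}--\textbf{\upshape D5}.
\end{theorem}
\begin{proof}
Let $\phi=\Pi\wedge\Delta\wedge\Sigma$. Let $V$ consist of the free location variables of both sides. Let the markers include their free integer variables and all constants of their atoms and rules.

\smallskip
\noindent\textbf{Step I: canonical counter-models.}
Apply Lemma~\ref{lem:can} to a solution of $\phi$ that gives a counter-model. If $\phi$ is established, the construction changes nothing. Otherwise, suppose that the new state satisfies some $\psi_i$, and apply $g$ to a solution witnessing this. Links are preserved, and the new heap is sent to the old one. Disequalities are preserved by \textbf{D4}, because $g^{-1}(s(X))=\{s(X)\}$. So the old state satisfies $\psi_i$, a contradiction. Hence it suffices to consider canonical solutions.

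\smallskip
\noindent\textbf{Step II: parses are definable on layouts.}
In a canonical solution, two location slots have the same value exactly when they are linked or carry a common label from $V$. So the cells, their fields and equality of locations are MSO-definable in the layout. Every anchor corresponds to an integer slot of the layout, and thus has a region.

Encode a matching by labelling the cells and the root from a finite set. A label gives the rule applied. For each call it gives either the rule of a leaf without points-to atom, or the information that the call continues at a cell. By \textbf{D1} this cell is the target of a known field, except for the calls of the root, whose cells we mark explicitly. MSO can state that the labels agree with the calls and fields and form a tree containing every cell once. The slots and items of the matching are then pairs of a node and a name, and links and descendants are transitive closures.

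Call a class of linked location slots \emph{forced} to a location if $s$, an address or a field prescribes that value for one of its slots. The location slots admit values if and only if no class is forced to two locations, and no disequality joins slots that are linked or forced to the same location. For sufficiency, give the unforced classes distinct new locations. Thus matchings, anchors, obligations and similarity are MSO-definable. The truth of a comparison with a marker is determined by regions, so parses are definable as well.

For $K=0,1,\dots$, use Theorem~\ref{thm:sum} and Proposition~\ref{prop:mbc} to test whether some canonical solution has $K+1$ pairwise dissimilar parses. By \textbf{D5} the answer is eventually negative. Fix such a $K$.

\smallskip
\noindent\textbf{Step III: witnesses of failure.}
If all obligations of a parse of $\psi_i$ hold, the anchors determine the values of all integer slots, and hence of $\vec z$ and $\vec T$. The parse \emph{succeeds} if, in addition, $\forall\vec y\,\vec N.\,\Delta_i$ holds. A state satisfies the consequent exactly when some parse succeeds, and similar parses succeed or fail together. A parse fails if and only if
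\begin{enumerate}
\item[(i)] some obligation $\chi(a_1,\dots,a_r)$ is false, or
\item[(ii)] $\neg\Delta_i$ holds for some $\vec y,\vec N$, when each variable of $\vec z$ has the value of one of its anchors and each $T([u,u'])$ is read as the number of $T$-items having an anchor with value in $[u,u']$.
\end{enumerate}
Indeed, when (i) does not hold, the anchors of each slot agree, and by \textbf{D2} condition (ii) says exactly that the data constraint is violated.

We split each kind of failure into a \emph{layout condition} and a \emph{data condition}.

For (i) with a given $\chi$, take new markers $w_1,\dots,w_r$. The layout condition says that there is an obligation $\chi(a_1,\dots,a_r)$ with each $a_q$ in the point of $w_q$. The data condition is $\neg\chi(\vec w)$.

For (ii), take new markers for $\vec z$ and $\vec y$ and new bag variables for $\vec N$. For each interval count $c=T([u,u'])$ with $T$ in $\vec T$, take an MSO variable $Y_c$ and an integer variable $n_c$ for its size. The layout condition says that each variable of $\vec z$ has an anchor in the point of its marker, and that $Y_c$ is the set of $T$-items having an anchor in a region between $u$ and $u'$ inclusive. The data condition is $\neg\Delta_i$ with each $c$ replaced by $n_c$. It no longer mentions $\vec T$.

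\smallskip
\noindent\textbf{Step IV: the reduction.}
Choose $\kappa\le K$. For each $q=1,\dots,\kappa$ choose a disjunct and a kind of failure, with its own new variables. Choose an order type $o$ of all markers. Let $\mu(\vec Y)$ state that there are parses $\pi_1,\dots,\pi_\kappa$ of the chosen disjuncts such that each satisfies its layout condition, and every parse of every disjunct is similar to one of them. Form the $\MBC$ formula
\[
\Delta\wedge\mathsf{Sum}_{o,\mu}\wedge(\text{the $\kappa$ data conditions}).\tag{$*$}
\]
Given a canonical counter-model, pick one parse in each similarity class and a witness of its failure. By Theorem~\ref{thm:sum}, the resulting values satisfy one of the formulae $(*)$. Conversely, given values satisfying $(*)$, Theorem~\ref{thm:sum} yields a canonical solution with exactly these marker values, bags and sizes $|Y_c|$. Its state satisfies $\phi$. Each $\pi_q$ fails by Step~III, so every parse fails and the state is a counter-model. There are finitely many formulae $(*)$, and Proposition~\ref{prop:mbc} decides each.\qed
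\end{proof}

The rules of $\SLC$ contain arithmetic, and sets that are not stored in the heap, so they do not meet our conditions as they stand. Appendix~\ref{app:lc} moves both features out of the rules and proves the next result. The \emph{successor} of a set parameter $S$ is the corresponding argument $S'$ of the recursive call.

\begin{corollary}\label{cor:lc}
Entailment between $\SLC$ formulae is decidable, provided that in the inductive rule
\begin{enumerate}
\item each set parameter $S$ and its successor occur in exactly one set equation, of the form $S=S'\cup T_s$ or $S'=S\cup T_s$, and
\item each data field stores a constant, or the minimum or maximum of a set parameter or of its successor.
\end{enumerate}
\end{corollary}

The first proviso is also assumed in~\cite[Section~5]{GCW19}. The limits of the approach are proved in Appendix~\ref{app:und}.

\begin{theorem}\label{thm:und}
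Satisfiability is undecidable if any one of \textbf{\upshape C1}, \textbf{\upshape C2}, \textbf{\upshape C3} is dropped and the other two are kept. Entailment is undecidable if either \textbf{\upshape D2} or \textbf{\upshape D5} is dropped and all other conditions are kept.
\end{theorem}

\section{Summaries of comparison-based predicates}\label{sec:sum}

We prove Theorem~\ref{thm:sum}. The essential step is that a layout can be filled with \emph{any} bags that have the right number of elements in each region. Different families can then be filled independently, even when their bags coincide.

In a layout, let $\approx$ be the equivalence on location slots generated by being linked and by carrying a common label from $V$.

\begin{definition}
A layout is \emph{consistent} if the following hold.
\begin{description}
\item[L1] For $X\in V$, the slots labelled with $X$ form the $\approx$-class of the root slot $X$. No disequality joins $\approx$-equivalent slots, and no two points-to atoms have $\approx$-equivalent address slots.
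\item[L2] Linked integer slots have the same region. The root slot of a marker, and every slot of a constant, has the point of that marker or constant.
\item[L3] For a comparison $u\le v$ or $u<v$, the region of $u$ is at most that of $v$. If the slots of a comparison $u<v$ or $u\ne v$ have the same region, then it is a gap and they lie in different keys.
\end{description}
Let $c_{f,R}$ denote the number of $f$-items whose slot has region $R$.
\end{definition}

\begin{lemma}\label{lem:fill}
Fix marker values of type $o$, and bags $M_f$ that are sets for all set parameters. A layout is the layout of a canonical solution with these values and bags if and only if it is consistent and $c_{f,R}=M_f(R)$ for all $f$ and $R$.
\end{lemma}
\begin{proof}
The conditions are necessary by the definition of a solution. For the second half of \textbf{L3}, note that slots in the same point or the same key have equal values.

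Conversely, give distinct locations to the $\approx$-classes. By \textbf{L1} this satisfies the location constraints, is canonical, and induces the given labels. Give each integer slot in a point the value of that point.

By \textbf{L2} and \textbf{L3}, regions do not decrease along the edges that define the keys. So all slots of a key have the same region. External keys lie in points, and hence all keys in gaps are internal. Fix a gap $R$ and a family $f$. By \textbf{C1}, the $f$-keys in $R$ correspond bijectively to the $f$-items in $R$, so their number is $c=M_f(R)$. Keys are strongly connected components, so the edges between distinct keys form an acyclic graph. List the $f$-keys in $R$ in a topological order $\kappa_1,\dots,\kappa_c$. List the elements of $M_f$ in $R$, with multiplicity, as $a_1\le\dots\le a_c$. Give the slots of $\kappa_i$ the value $a_i$.

Now every integer slot has a value in its region, and linked slots agree. The values of the $f$-items enumerate $M_f$ in every gap by construction, and in every point because $c_{f,R}=M_f(R)$. In particular, the items of a set parameter have different values.

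It remains to check a comparison $u\bowtie v$ with ${\bowtie}\in\{\le,<,\ne\}$. If the regions differ, it holds by \textbf{L3}. If $u$ and $v$ lie in the same point or the same key, then $\bowtie$ is $\le$ by \textbf{L3}, and their values are equal. Otherwise they lie in distinct internal keys of one gap. By \textbf{C2} these are keys $\kappa_i,\kappa_l$ of one family $f$, and $i<l$ unless $\bowtie$ is $\ne$. This settles $\le$. For $<$ and $\ne$, the bag $M_f$ is a set by \textbf{C3}. Then $a_1<\dots<a_c$, and the comparison holds.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sum}]
Links, keys and $\approx$ are defined by transitive closures, and the comparisons of a derivation by the descendant relation. So the consistent layouts, annotated with sets $\vec Y$ satisfying $\mu$, form an MSO-definable and hence regular set of trees. Each $c_{f,R}$ and each $|Y_i|$ is a fixed linear combination of the label counts. The possible vectors $\big((c_{f,R})_{f,R},(|Y_i|)_i\big)$ therefore form an effectively semilinear set. Let $\Psi$ define it. Lemma~\ref{lem:fill} gives the equivalence of (a) and (b).\qed
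\end{proof}

\section{Satisfiability of $\MBC$}\label{sec:mbc}

\begin{proof}[of Proposition~\ref{prop:mbc}]
After guessing the truth values of the monadic atoms, the formula has the form $\theta\wedge\chi(\vec e)$. Let $M_1,\dots,M_k$ be its bag variables and $x_1,\dots,x_l$ its integer variables. Add a variable $x_0$ standing for $0$, and use it to define the constants in monadic conditions. Let $\psi_1,\dots,\psi_p$ define the level sets, and let $\theta_1(v),\dots,\theta_q(v)$ be the conditions occurring in counts.

Given an assignment, take a finite interval containing all $x_i$ and all supports. Write a word whose letter at $v$ records the truth values of all formulae $\psi_i(\vec M(v))$, $v=x_i$, $v<x_i$ and $\theta_i(v)$. Regard the level sets as set variables read from the word. Let $L$ consist of the words in which each $x_i$ is recorded once, $\theta$ holds, and the bits for $v<x_i$ and $\theta_i(v)$ are correct. Then $L$ is effectively regular by the B\"uchi--Elgot construction~\cite{Buc60,Elg61}. Over $\Z$, an existential quantifier is translated by a projection followed by the removal of any number of blank letters at either end.

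For a letter $a$, let $D_a\subseteq\N^k$ be the semilinear set of vectors on which the $\psi_i$ take the truth values recorded in $a$. The assignments satisfying $\theta$ are exactly those obtained from a word of $L$ by choosing a vector of $D_a$ at each position with letter $a$, and $\vec 0$ outside the word. Let $n_a$ be the number of these positions and $\vec m_a$ the sum of the vectors chosen there. The possible values are characterised by two conditions: $(n_a)_a$ lies in the Parikh image of $L$, and each $(n_a,\vec m_a)$ lies in the monoid generated by $\{1\}\times D_a$. The monoid generated by a semilinear set is effectively semilinear (see~\cite{PK08}), so both conditions are Presburger-definable.

Finally, $x_i$ is the number of positions with $v<x_i$ minus the number with $v<x_0$. The count $M_j(\{v\mid\theta_i\})$ is the sum of the $j$-th coordinates of the $\vec m_a$ over the letters in which $\theta_i$ is true. Substituting these expressions into $\chi$ leaves a Presburger satisfiability problem.\qed
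\end{proof}

\section{Conclusion}

For comparison-based predicates, contents interact with the recursion only through finitely many counts. This gives decidable satisfiability for arbitrary inductive shapes with shared multisets, and decidable entailment under \textbf{D1}--\textbf{D5}. No elementary bound is possible for the full logic, since $\MBC$ contains weak MSO. We have not determined the complexity of entailment with basic constraints. Height parameters in antecedents, as needed for AVL trees, are also not covered.

\appendix

\section{Details of Section~\ref{sec:sat}}\label{app:np}

We prove the second statement of Theorem~\ref{thm:sat}. Hardness holds already for Boolean combinations of linear inequalities. For membership we use the following result of~\cite{PK08}. Satisfiability is in NP for Boolean combinations of equations between multiset terms, built with $\uplus,\cap,\setminus,\supp$, and linear inequalities over integers and cardinalities, where the multisets range over an unordered finite universe of arbitrary size.

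Consider a predicate of the library, a pattern of equalities among its location parameters, a choice of the parameters that are allocated, and an order type of its integer parameters and constants. Precompute an existential Presburger formula $\Psi$ by Theorem~\ref{thm:sum}, with $\mu$ describing the pattern and the allocated parameters. The resulting table has constant size.

Given a formula, guess the equalities among its location variables and check $\Pi$. Guess which of its arguments each atom allocates, a points-to atom allocating its address, and check that no two atoms allocate equal variables. This suffices for separation, because all other locations of an atom can be renamed apart. Guess an order type of all integer variables and of the constants of the atoms and the library. It has linearly many regions, and each region of an atom is a union of these. It remains to satisfy $\Delta$, the order type, and condition (b) for each predicate atom.

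Introduce pairwise disjoint set variables $Z_R$, one for each region. Require $|Z_R|=1$ for a point, and $|Z_R|\le x'-x-1$ for the gap between markers $x<x'$. Write each bag variable as $M=\biguplus_RM_R$ with $\supp(M_R)\subseteq Z_R$. Replace $M(R)$ by $|M_R|$, and $\bag{x}$ by $Z_R$ for the point $R$ of $x$. Replace $x=\min(b)$ by the statement that $b$ meets this $Z_R$ and no earlier one, and treat $\max$ symmetrically. The result is a formula of the logic of~\cite{PK08} of polynomial size.

A model of the original constraints gives a model of the new formula: let $Z_R$ be the point itself, or the part of the gap covered by the supports. Conversely, the size bounds allow each $Z_R$ to be embedded injectively into $R$, and this preserves every atom.\qed

\section{Details of Section~\ref{sec:ent}}

\subsection{Proof of Corollary~\ref{cor:lc}}\label{app:lc}

A predicate of $\SLC$ has the two rules
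\begin{align*}
P(E,\vec\alpha;F,\vec\beta;\vec\xi)&::=E=F\wedge\vec\alpha=\vec\beta\wedge\emp,\\
P(E,\vec\alpha;F,\vec\beta;\vec\xi)&::=\exists\vec X\,\vec S.\ \textstyle\bigwedge_i\varphi_i\wedge E\mapsto\rho\ast P(Y,\vec\gamma;F,\vec\beta;\vec\xi),
\end{align*}
where $Y$ occurs in $\rho$. There is one conjunct $\varphi(S,S')$ for each set parameter $S=\alpha_i$ with successor $S'=\gamma_i$. It consists of a set equation and difference-bound constraints on the \emph{extremal terms} $\min S$, $\max S$, $\min S'$, $\max S'$. In the equation, $T_s$ is a set of extremal terms. An atom with an undefined term is false. If a term of $S$ is stored in $\rho$, we add $\min S\le\max S$ to $\varphi$, and likewise for $S'$. Then $\varphi$ ensures that all stored terms are defined.

A \emph{trace} of $\varphi$ is a sequence of sets $S_0,\dots,S_n$ with $\varphi(S_t,S_{t+1})$ for all $t<n$. For a stored term $\tau$, let $B_\tau$ be the bag of its $n$ values. The sets are nested, so these values form a monotone sequence, which $B_\tau$ determines.

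Let $\widehat P$ have the location part of $P$. For each stored extremal term $\tau$, its inductive rule stores a new variable $y_\tau$ instead. It contains $B_\tau=\bag{y_\tau}\uplus N_\tau$, and $y_\tau\le N_\tau$ or $N_\tau\le y_\tau$ according to the direction in which $\tau$ moves. A further parameter $C=\bag{0}\uplus N$ counts the cells. Then $\widehat P$ is comparison-based and satisfies \textbf{D1} and \textbf{D3}. An atom of $P$ is equivalent to $\exists\vec B\,C.\ \widehat P(\dots;\vec B,C)\wedge\bigwedge_i\Theta_i$, where $\Theta_i$ says that $\varphi_i$ has a trace of length $n=|C|$ from $\alpha_i$ to $\beta_i$ with the bags $B_\tau$.

We now express $\Theta$ for one $\varphi$. By reversing traces, we may assume that the equation is $S=S'\cup T_s$. If $n=0$, or if $\varphi$ has no extremal term, then $\Theta$ is $S_0=S_n$. If $n=1$, it says that $\varphi(S_0,S_n)$ holds and that the entry of each $B_\tau$ is the value of $\tau$. In the remaining case $n\ge2$ and $\varphi$ implies $S\ne\emptyset$.

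Let $I$ be the interval of values $\min S'-\min S\ge0$ allowed by the constraints that relate these two terms, intersected with $\{0\}$ if $\min S$ does not occur in $T_s$. Define $J$ in the same way for $\max S-\max S'$.

\begin{lemma}
In this case, there is a trace from $S_0$ to $S_n$ in which the minima of $S_1,\dots,S_{n-1}$ form the bag $B$ and their maxima the bag $B'$ if and only if $|B|=|B'|=n-1$ and there are sets $A,A'$ such that
\begin{enumerate}
\item $\varphi(S_0,A)$, $\varphi(A',S_n)$ and $A'=A\cap[\min A',\max A']$;
\item $\supp(B)=S_0\cap[\min A,\min A']$, neighbouring elements of this set differ by an element of $I$, and $B$ is a set unless $0\in I$;
\item the same holds for $B'$, $S_0\cap[\max A',\max A]$ and $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a trace, take $A=S_1$ and $A'=S_{n-1}$. Each step deletes at most the two extreme elements. So for $t<n$ the nonempty set $S_t$ equals $S_0\cap[\min S_t,\max S_t]$. Between such sets the minimum stays or moves to the next element of $S_0$. It can move only if $\min S$ occurs in $T_s$, since the next set is nonempty. The same holds for maxima, and (1)--(3) follow.

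Conversely, sort $B$ as $l_1\le\dots\le l_{n-1}$ and $B'$ as $u_1\ge\dots\ge u_{n-1}$, and put $S_t=S_0\cap[l_t,u_t]$ for $0<t<n$. Then $S_1=A$, $S_{n-1}=A'$, $\min S_t=l_t$ and $\max S_t=u_t$. The first and last steps satisfy $\varphi$ by (1). In the other steps, (2) and (3) give the set equation and the constraints between two minima or two maxima. Every other constraint relates a term to itself or bounds the difference of a maximum and a minimum. Such a difference is monotone along the nested sets. The bound holds at the first and last steps, and hence at all steps.\qed
\end{proof}

We eliminate $B$; the bag $B'$ is treated symmetrically. Suppose first that neither $\min S$ nor $\min S'$ is stored. A suitable $B$ exists exactly when the condition on neighbours holds and $|S_0\cap[\min A,\min A']|\le n-1$, with equality unless $0\in I$. Now $\min A$ is the first or second element of $S_0$. So the size condition just compares $\min A'$ with the $(n-1)$-th or $n$-th smallest element of $S_0$, respectively. We take that element to be $\max S_0+1$ if it does not exist.

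If $\min S$ is stored, then $B$ is $B_{\min S}$ without one copy of its least entry, and that entry must be $\min S_0$. If $\min S'$ is stored, then $B$ is $B_{\min S'}$ without one copy of its greatest entry, and that entry must be $\min S_n$. If both are stored, the two bags obtained must agree at every $y$. Condition (2) becomes $\min A=\min B$, $\min A'=\max B$, the condition on neighbours, and the following statement, which does not involve $A$ or $A'$:
\[
\forall y.\ \big(B(y)>0\leftrightarrow y\in S_0\cap[\min B,\max B]\big)\wedge\big(0\in I\vee B(y)\le1\big).
\]

Let $\vec w$ consist of $n$, the elements of $S_0$ used above, and the two smallest and two largest entries of each $B_\tau$, with default values where these are undefined. The $k$-th smallest entry of a bag $M$ is the unique $w$ with
\[
M([-\infty,w])-M([w,w])<k\le M([-\infty,w]).
\]
So $\vec w$ is the unique solution of an $\MBC$ formula $\delta(\vec w)$ that uses $\vec B$ and $C$ only in interval counts. Given $\vec w$, we have expressed $\Theta$ as $\theta\wedge\forall y.\,\eta$. Here $\theta\in\MBC$ quantifies $A,A'$ inside a monadic condition and does not mention $\vec B$ or $C$, while $\eta$ uses $\vec B$ only in interval counts.

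In the consequent, write $\Theta$ as $\forall\vec w\,y.\ (\delta\to\theta\wedge\eta)$, which satisfies \textbf{D2}. In the antecedent, make $\vec B$, $C$ and $\vec w$ free and assert $\delta\wedge\theta\wedge\forall y.\,\eta$. The last conjunct is a monadic condition once $B$ and $B'$ are named by new bag variables. Also assert in the antecedent that all free set variables of the entailment are sets. Extremal terms in the top-level data formulae are named in the same way as $\vec w$. A term $t$ stored by a top-level points-to atom is replaced by a variable $z$ with $z=t$, free in the antecedent and existential in the consequent.

All location disequalities of the consequent are between free variables, so \textbf{D4} holds. The part of a matching that belongs to a predicate atom is determined by its length. Its cells are distinct, so it ends at the first or second arrival at $F$. A consequent with $m$ atoms thus has at most $2^m$ parses, and \textbf{D5} holds. Theorem~\ref{thm:ent} applies.\qed

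\subsection{Proof of Theorem~\ref{thm:und}}\label{app:und}

It is undecidable whether two context-free grammars over $\{a,b\}$, in Chomsky normal form, generate a common nonempty word~\cite{BPS61}. Take one predicate for each nonterminal. A production $A\to BC$ gives a rule with spatial part $E\mapsto(X,Y)\ast B(X;\vec N_1)\ast C(Y;\vec N_2)$ and no items. A production $A\to c$ gives a rule with one cell and no calls, a \emph{$c$-leaf}. Let $\Sigma=A_1(E;\vec M)\ast A_2(F;\vec M)$, where $A_1,A_2$ are the start symbols. In the first three constructions, the formula is satisfiable exactly when there is a common word.

\smallskip
\noindent\emph{Without} \textbf{C2}.
Use two set parameters. An $a$-leaf puts a new variable into $M_1$, and a $b$-leaf puts one into $M_2$. Binary rules contain $N_{1,j}<N_{2,j'}$ for all $j,j'$. Reading $M_1\uplus M_2$ in increasing order, and noting which set each element comes from, spells the derived word. The formula is $\Sigma$.

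\smallskip
\noindent\emph{Without} \textbf{C3}.
Use two bag parameters. Every leaf puts $0$ into $M_2$. An $a$-leaf puts one new variable into $M_1$, and a $b$-leaf puts two, which are not compared with each other. Binary rules contain $N_{1,1}<N_{2,1}$. The formula is $|\supp(M_1)|=|M_2|\wedge\Sigma$. Different leaves of a tree have different values, so the constraint says that the two values of each $b$-leaf are equal. The multiplicities of $M_1$, in increasing order of the values, then spell the word.

\smallskip
\noindent\emph{Without} \textbf{C1}.
Modify the last construction so that a $b$-leaf puts one variable into $M_1$ twice, and binary rules contain $N_{1,1}\le N_{2,1}$. The constraint now says that different leaves of a tree have different values. Again the multiplicities spell the word.

\smallskip
For entailment, use one set parameter and $N_{1,1}<N_{2,1}$. Each leaf stores a new variable, which it puts into the set, and a tag, which is $0$ for $a$ and $1$ for $b$. Leaves and inner cells have different fields. The antecedent $\Sigma$ is comparison-based and established. Its models are the pairs of derivation trees of words of equal length, where the $i$-th leaves of both trees carry the $i$-th smallest element of the set. Each consequent below holds in such a model exactly when the two words differ. So the entailment is valid exactly when there is no common word.

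\smallskip
\noindent\emph{Without} \textbf{D2}.
Let $Q(E;T)$ describe any tagged binary tree and collect the keys of the leaves with tag $0$. It has one rule for inner cells and one for each tag, so it has at most one parse. The consequent is $\exists T\,T'.\ T\ne T'\wedge Q(E;T)\ast Q(F;T')$.

\smallskip
\noindent\emph{Without} \textbf{D5}.
Let $Q_c(E;z)$ describe a tagged binary tree with a leaf that has tag $c$ and key $z$. At an inner cell it passes $z$ to either child and accepts any tagged tree at the other. The consequent is $\bigvee_{c\in\{0,1\}}\exists z.\ Q_c(E;z)\ast Q_{1-c}(F;z)$.\qed

\end{document}
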